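# Coefficient strengthening can need exponentially many bits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequential coefficient strengthening, as proposed by Andersen and Pochet, tightens a formulation without adding constraints, and stops when no coefficient can be improved. We ask whether the result stays small. We construct pure integer programs with four variables, $m$ constraints and integer coefficients of magnitude $O(m^2)$ for which it cannot. Every formulation that is at least as tight, has no more constraints, and cannot be strengthened relative to the integer hull needs $2^{\Omega(m)}$ bits. For bounded pure integer programs with a full-dimensional hull, we show that this is the worst possible growth in fixed dimension, up to the constant in the exponent, and that polynomial size is always attainable with three variables. For such programs we also classify the problem of deciding whether strengthening, in a standard order, closes the integrality gap. It takes polynomial time with three variables. With four it is Turing equivalent to PosSLP, the sign problem for arithmetic circuits, even when the gap closed is known to be 0% or 100%.

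**Keywords:** Integer programming, Coefficient strengthening, Encoding length, PosSLP

## 1 Introduction

The LP relaxation of a mixed integer linear program can be tightened by adding constraints or by improving those already present. The second approach, studied for a single constraint by Bradley, Hammer and Wolsey [5], has the attraction that the number of constraints does not grow.

Andersen and Pochet [3] turned this approach into a measure of quality. They call a formulation *optimal* if no right hand side can be raised and no constraint can be improved by subtracting a multiple of the surplus of another. They prove that no constraint of such a formulation can be replaced by a strictly dominating inequality, and they propose to reach one by strengthening coefficients one at a time.

This procedure controls the number of constraints. Does it also control the size of the formulation? In particular, can every formulation be tightened to an optimal one with no more constraints and polynomial encoding length? One might expect so, because the facets of the integer hull have polynomial encoding length, and strengthening only moves constraints towards the hull.

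We show that the answer is no, already for pure integer programs with four variables (Theorem 1). The lower bound applies to every optimal formulation inside the given one that respects the limit on the number of constraints, however it is obtained. A better order of strengthening therefore does not help. The reason is that strengthening can carry out arbitrary arithmetic. For the same reason, predicting how much of the integrality gap it closes is as hard as finding the sign of an arithmetic circuit (Theorem 2), although the whole integer hull of these programs can be computed in polynomial time.

The closest lower bounds we know are due to Hojny [15, 16], who shows that strong or small formulations of certain 0-1 sets need exponentially large coefficients. Exponentially large coefficients also occur in sequential lifting (see Chen and Dai [6]). Those numbers have polynomially many bits, whereas ours have exponentially many. Kaibel and Weltge [17] and Aprile et al. [4] study the coefficients of formulations with the fewest constraints, which is a different requirement.

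Several of our tools are borrowed. Raising the dimension of a face by tilting an inequality is standard (Chvátal, Cook and Espinoza [7], Espinoza, Fukasawa and Goycoolea [10]). Gillis [11] uses a related operation on nonnegative matrices, and interprets it as moving points outwards in a polytope. Dobbins, Holmsen and Miltzow [8] encode addition and inversion by points on the edges of a polytope, in unbounded dimension, to prove a universality theorem for nested polytopes. Our gates are of the same kind. Obtaining products from sums and inverses on a small range follows Abrahamsen, Adamaszek and Miltzow [1]. Goodman, Pollack and Sturmfels [12] use geometric repeated squaring to force long coordinates, and our integer hull is a paraboloid lifting as in Edelsbrunner and Seidel [9]. The new step is to make such a computation the unique outcome of strengthening a four-variable formulation relative to its own integer hull.

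We use the following notation. A constraint $a^Tx\ge b$ is identified with its surplus $s(x)=a^Tx-b$, which we call a *row*. Positive multiples of a row are regarded as the same row. The *height* $H(s)$ of a rational row is the largest absolute value of an entry of $(a,b)$ after scaling to coprime integers. However $s$ is scaled, writing it down takes at least $\log_2H(s)$ bits.

Throughout, the set $R\subseteq\mathbb R^n$ relative to which we strengthen is a full-dimensional rational polytope. In Theorems 1 and 2 and Corollary 1 it is the integer hull. A *formulation* is a finite list of nonzero rows valid for $R$, and the same letter denotes the list and its polyhedron. The initial formulation
$$P=\{x: s_k(x)\ge0,\ k=1,\dots,m\}$$
is rational and bounded, and its rows have height at most $H_0$. We let $\Delta$ be such that each vertex of $R$ has the form $u/d$, where $d>0$ and the entries of $u$ are integers of absolute value at most $\Delta$. When $R$ is the mixed integer hull, $\log\Delta$ can be taken polynomial in the encoding length of $P$.

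Section 2 states the results, Section 3 describes the integer programs behind the lower bounds, and Section 4 concludes. The appendix contains the proofs.

## 2 The size of optimal formulations

We first bound the length of sequential strengthening and the numbers it produces. We then give the lower bounds, and finally two ways to avoid them.

### 2.1 Termination of sequential strengthening

There are two kinds of *steps* in [3].

- A *right hand side step* replaces $s_k$ by $s_k-\omega$.
- A *tilt* of $s_k$ by $s_l$, $l\ne k$, replaces $s_k$ by $s_k-\omega s_l$.

In both cases $\omega$ is the largest number for which the new row is valid for $R$, and the step is possible if $\omega>0$. A row that becomes identically zero is deleted. A formulation is *optimal* if no step is possible [3, Definition 1]. A *run* is a maximal sequence of steps.

The *contact face* of a valid row is $F(s):=\{x\in R:s(x)=0\}$. The first assertion below is essentially Lemma 5 of [3].

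**Lemma 1** *A formulation is optimal if and only if the contact faces of its rows are nonempty and none is contained in another. A step strictly enlarges the contact face of the modified row, and does not enlarge the polyhedron of the formulation.*

**Proposition 1** *Let $K:=2(n+1)\Delta$.*

*(i) Every run has at most $m(n+1)$ steps.*

*(ii) Every row in a run satisfies $\log H(s)\le 2^{m(n+1)}\log(KH_0)$.*

*(iii) If $n\le3$ and all right hand side steps are made first, every row in the run satisfies $\log H(s)=O(m\log(KH_0))$.*

In particular, there is always an optimal formulation $P'\subseteq P$ with at most $m$ rows.

### 2.2 A lower bound for four variables

Our main result shows that (iii) fails for $n=4$.

**Theorem 1** *For all integers $N\ge1$ and $r\ge0$ there is a pure integer program with four variables, whose formulation $P$ has $m=\Theta((r+1)N)$ rows, such that the following hold.*

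*(i) $P$ is bounded, and its integer hull $R$ is full-dimensional with $O(m)$ facets. All rows of $P$ and all facets of $R$ have height $O(m^2)$.*

*(ii) Every optimal formulation $P'$ with $R\subseteq P'\subseteq P$ and at most $m+r$ rows contains a row of height at least $2^{2^N}$.*

For $r=0$ this gives $2^{\Omega(m)}$ bits, which matches Proposition 1(ii) up to the constant in the exponent. Taking $r$ to be a large power of $N$ shows that, for any fixed $\delta>0$, allowing $m^{1-\delta}$ extra rows still leaves $2^{m^{\Omega(1)}}$ bits.

Part (ii) also holds for the other notion of optimality in [3], under which no row of $P'$ can be replaced by a valid row so that $P'$ strictly shrinks. If such a $P'$ has a redundant row, then $P'=R$, and we apply the theorem to its facet rows. Otherwise any possible step on a row would cut off the relative interior of the corresponding facet of $P'$, so $P'$ is optimal in our sense.

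General integer variables are not needed for strengthening to produce large numbers.

**Corollary 1** *For every $N\geq 1$ there is a 0-1 program with $O(N^2)$ variables and $O(N^2)$ rows of height $O(N^2)$, including all bounds $0\le y_j\le1$, on which every run ends with a row of height at least $2^{2^N}$.*

### 2.3 The complexity of predicting the gap closed

The experiments in [3] measure the share of the integrality gap that strengthening closes. The *standard run* makes all right hand side steps first, and then always makes the lexicographically first possible tilt. The problem $\mathrm{GAP}_n$ takes a pure integer program with $n$ variables, bounded LP relaxation and full-dimensional integer hull. It asks whether the LP value after the standard run equals the integer optimum.

The problem PosSLP asks whether a given straight-line program with operations $+,-,\times$, started from the constant 1, computes a positive integer. It was introduced by Allender et al. [2], who note that the sum of square roots problem reduces to it. We know of no polynomial algorithm for it.

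**Theorem 2**

*(i) For $n\le3$, $\mathrm{GAP}_n$ can be solved in polynomial time.*

*(ii) For every fixed $n$, $\mathrm{GAP}_n$ can be solved in polynomial time with an oracle for PosSLP.*

*(iii) From a straight-line program for an integer $A$, one can construct in polynomial time an instance of $\mathrm{GAP}_4$ with integrality gap $1/6$. If $A>0$, every run closes the whole gap. If $A\le0$, no run closes any of it.*

Hence $\mathrm{GAP}_4$ and PosSLP are equivalent under polynomial time Turing reductions.

### 2.4 Optimal formulations of polynomial size

Theorem 1 says that a new formulation cannot always be optimal, of polynomial size, contained in $P$, and limited to $m$ rows. Any three of these properties can be obtained together. The formulation $P$ itself and Proposition 1 cover two cases, and the next result covers the others.

**Proposition 2**

*(i) There is an optimal formulation $P'\subseteq P$ consisting of at most $nm$ facet rows of $R$.*

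*(ii) For $0<\varepsilon<1$ there is an optimal formulation $P'$ with at most $m$ rows, all of whose points are within distance $\varepsilon$ of $P$. Its rows have encoding length polynomial in $n$, $\log\Delta$, $\log H_0$ and $\log(1/\varepsilon)$. If $R=\mathrm{conv}(P\cap\mathbb Z^n)$ and $\varepsilon<1/(nH_0)$, then $P'$ and $P$ have the same integer points.*

## 3 Integer programs that compute

We now describe an integer hull on which strengthening moves points in the cubical grid of $\mathbb R^3$, and we use these points to do arithmetic.

### 3.1 Strengthening on a grid

A *cell* is a nonempty face of a cube $x+[0,1]^3$, $x\in\mathbb Z^3$. For $c\in\mathbb R^3$, let $Z(c):=\{x\in\mathbb Z^3:c\in x+[0,1]^3\}$. The intersection of these cubes is the smallest cell containing $c$, denoted $C(c)$. Define
$$q(x):=\tfrac12\sum_{i=1}^3x_i(x_i+1),\qquad \mu(c):=\min_{x\in\mathbb Z^3}\big(q(x)-c^Tx\big),$$
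$$s_c(x,z):=z-c^Tx-\mu(c).$$
We call $c$ the *centre* of the row $s_c$.

Fix a box $\Omega=\prod_i[\alpha_i,\beta_i]$ with integers $\alpha_i<\beta_i$. The seven *bounds* are
$$\alpha_i-1\le x_i\le\beta_i\quad(i=1,2,3),\qquad z\le U,$$
where $U$ is 3 plus the maximum of $q$ over the integer $x$ in this range. Let $X$ be the set of $(x,z)\in\mathbb Z^4$ that satisfy the bounds and $z\ge q(x)$, and let $R:=\mathrm{conv}(X)$.

**Lemma 2**

*(i) For $c,c'\in\Omega$, we have $F(s_c)\subseteq F(s_{c'})$ if and only if $c'\in C(c)$.*

*(ii) The facet rows of $R$ are the bounds and the rows $s_c$ with $c\in\Omega\cap\mathbb Z^3$.*

*(iii) Let $P'$ be any formulation, let $\Gamma:=\{c':s_{c'}\text{ is a row of }P'\}$, and let $c$ lie in the interior of $\Omega$. Then $s_c$ is valid for $P'$ if and only if $c\in\mathrm{conv}(\Gamma\cap C(c))$.*

Geometrically, a tilt of $s_c$ by $s_{c'}$ pushes $c$ directly away from $c'$ until it reaches the boundary of its cell.

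### 3.2 Formulations with a unique optimal strengthening

A *gate* $g$ consists of a cell $C_g$, a *centre* $c_g$ in the relative interior of $C_g$, and a *target* $p_g\in C_g$. Given gates $1,\dots,G$, put $B_g:=C_g\cap\bigcup_{h<g}C_h$. The *inputs* of $g$ are the targets $p_h$, $h<g$, that lie in $C_g$. They all belong to $B_g$.

**Definition 1** *A sequence of gates is a network if every gate $g$ satisfies (N1)–(N3) and the sequence satisfies (N4).*

*(N1) $c_g\notin\mathrm{conv}(B_g)$.*

*(N2) $c_g$ is a convex combination of $p_g$ and the inputs of $g$.*

*(N3) For each input of $g$, some face of $C_g$ misses that input but contains $p_g$ and all other inputs.*

*(N4) Every cube of the grid with all eight vertices in $\bigcup_gC_g$ is at $\ell_1$-distance less than 1 from some $c_g$.*

Given a network, let $\Omega$ be the bounding box of its cells, enlarged by 2 in every direction. A *filler* is an integer point of $\Omega$ that lies in no $C_g$. The formulation $P$ of the network consists of the bounds, the rows $s_f$ for all fillers $f$, and the rows $s_{c_g}$. It does not depend on the targets. Let $m$ be its number of rows, and let $P^*$ be obtained by replacing each $s_{c_g}$ by $s_{p_g}$.

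**Lemma 3** *Let $P$ be the formulation of a network.*

*(i) $P\cap\mathbb Z^4=X$, so $R$ is the integer hull of $P$.*

*(ii) Suppose the gates are divided into $r+1$ classes so that cells from different classes are disjoint. Let $P'\subseteq P$ be an optimal formulation with at most $m+r$ rows. Then, for some class, $P'$ contains $s_{p_g}$ for all $g$ in that class.*

*(iii) $P^*$ is the only optimal formulation inside $P$ with at most $m$ rows. In particular, every run ends in $P^*$.*

### 3.3 Arithmetic with networks

Call a grid vertex even or odd according to its coordinate sum, and direct each edge from its even end to its odd end. For an edge $e$ and $|w|<6$, let $e(w)$ be the point of $e$ at signed distance $w/12$ from the midpoint. We say that this point has *value* $w$.

We use four types of gates. Each has an output edge $e$, and its target is the point of $e$ with the output value. Its inputs, if any, are points $e'(w')$ and $e''(w'')$ on its input edges.

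| Type | Cell | Centre | Output value |
|---|---|---|---|
| source, $a\in\{0,1\}$ | the edge $e$ | $e(a)$ | $a$ |
| wire, $\kappa\in\{\frac12,1,2\}$ | a square with opposite edges $e,e'$ | $\frac{e(0)+\kappa e'(0)}{1+\kappa}$ | $\kappa w'$ |
| adder | a cube in which $e',e''$ are opposite to $e$ in the two squares containing $e$ | $\frac{e(0)+e'(0)+e''(0)}3$ | $w'+w''$ |
| bend | a square in which $e,e'$ share a corner | $\frac{e(0)+e'(0)}2$ | $\frac{-3w'}{w'+3}$ at an even corner, $\frac{3w'}{w'-3}$ at an odd corner |

Let $J(w):=w/(w-1)$. A *routine* acts on registers $w_1,\dots,w_\nu$, initially zero, by instructions of the forms
$$w_i\leftarrow0,\quad w_i\leftarrow1,\quad w_i\leftarrow2w_i,\quad w_i\leftarrow w_i/2,\quad w_i\leftarrow w_i+w_{i\pm1},\quad w_i\leftarrow J(w_i).$$
It is *safe* if all values stay in $[-1,1]$ and $J$ is applied only to values in $[-\frac12,\frac12]$.

Write $E(a,b):=\{(a,b)\}\times[0,1]$. Our networks lie in the slab $\mathbb R^2\times[0,1]$. Every grid cube in this slab contains an edge $E(a,b)$ with $a$ and $b$ even, so (N4) follows from the next condition.

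(N4′) *If $a,b$ are even and $(a,b,0)$ lies in some $C_g$, then $E(a,b)$ is within $\ell_1$-distance $2/3$ of the centre of a gate.*

**Lemma 4** *For a safe routine with $\nu$ registers and $T\ge1$ instructions, there is a network with $\Theta(\nu T)$ gates that satisfies (N4′) and has these properties.*

*(i) Its cells lie in $[0,4T]\times[2,2\nu+1]\times[0,1]$. Their points with first coordinate $4T$ form the edges $E(4T,2i)$, $i=1,\dots,\nu$.*

*(ii) Exactly one target lies on $E(4T,2i)$, and its value is the final value of $w_i$.*

*(iii) All centres lie in $\frac1{12}\mathbb Z^3$. The cells and centres can be listed in polynomial time, without executing the routine.*

**Lemma 5** *There is a constant $\sigma=2^{-j}$, $j\ge1$, with the following property. If all registers have absolute value at most $\sigma$, then registers can be exchanged, copied, added, subtracted or multiplied by $O(\nu)$ safe instructions, using a constant number of spare registers.*

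Theorem 1 follows by squaring repeatedly. For Theorem 2 we append two gates that turn the sign of a register into a jump in the LP value.

## 4 Concluding Remarks

Keeping the number of constraints fixed does not keep a formulation small. The growth comes from tilting a row by rows that have themselves been tilted. The variant implemented in Section 3.1 of [3] tilts only by the bounds $x_j\ge0$ of binary variables. Under our assumptions, inequality (2) of the appendix bounds its heights by $K^{n+1}H_0$, but it need not reach an optimal formulation. A method that always returns an optimal formulation of polynomial size must sometimes add rows or admit points outside $P$.

With four variables, $4m$ rows always allow an optimal formulation of polynomial size inside $P$, and $m+m^{1-\delta}$ rows do not. We do not know whether $(1+\delta)m$ rows suffice for every fixed $\delta>0$.

## References

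[1] M. Abrahamsen, A. Adamaszek, and T. Miltzow. The art gallery problem is $\exists\mathbb R$-complete. *Proceedings of STOC*, 2018.

[2] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen, and P.B. Miltersen. On the complexity of numerical analysis. *SIAM Journal on Computing*, 38:1987–2006, 2009.

[3] K. Andersen and Y. Pochet. Coefficient strengthening: A tool for formulating mixed integer programs. *CORE Discussion Paper* 2007/24, 2007.

[4] M. Aprile, G. Averkov, M. Di Summa, and C. Hojny. The role of rationality in integer-programming relaxations. arXiv:2206.12253, 2022.

[5] G. Bradley, P. Hammer, and L. Wolsey. Coefficient reduction for inequalities in 0-1 variables. *Mathematical Programming*, 7:263–282, 1974.

[6] W.-K. Chen and Y.-H. Dai. On the complexity of sequentially lifting cover inequalities for the knapsack polytope. arXiv:1811.10010, 2018.

[7] V. Chvátal, W. Cook, and D. Espinoza. Local cuts for mixed-integer programming. *Mathematical Programming Computation*, 5:171–200, 2013.

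[8] M.G. Dobbins, A. Holmsen, and T. Miltzow. A universality theorem for nested polytopes. arXiv:1908.02213, 2019.

[9] H. Edelsbrunner and R. Seidel. Voronoi diagrams and arrangements. *Discrete & Computational Geometry*, 1:25–44, 1986.

[10] D. Espinoza, R. Fukasawa, and M. Goycoolea. Lifting, tilting and fractional programming revisited. *Operations Research Letters*, 38:559–563, 2010.

[11] N. Gillis. Sparse and unique nonnegative matrix factorization through data preprocessing. arXiv:1204.2436, 2012.

[12] J.E. Goodman, R. Pollack, and B. Sturmfels. Coordinate representation of order types requires exponential storage. *Proceedings of STOC*, 1989.

[13] M.E. Hartmann. *Cutting Planes and the Complexity of the Integer Hull*. PhD thesis, Cornell University, 1989.

[14] R. Hildebrand, T. Oertel, and R. Weismantel. Note on the complexity of the mixed-integer hull of a polyhedron. arXiv:1412.2520, 2014.

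[15] C. Hojny. Polynomial size IP formulations of knapsack may require exponentially large coefficients. *Operations Research Letters*, 48, 2020.

[16] C. Hojny. Strong IP formulations need large coefficients. *Discrete Optimization*, 39:100624, 2021.

[17] V. Kaibel and S. Weltge. Lower bounds on the sizes of integer programs without additional variables. arXiv:1311.3255, 2013.

## Appendix. Proofs

PROOF OF LEMMA 1. A right hand side step is a tilt by the constant row 1, whose contact face is empty, so we treat both kinds of steps together. Since $R$ is a full-dimensional polytope,
$$\omega=\min\{s_k(v)/s_l(v): v\text{ a vertex of }R,\ s_l(v)>0\},\tag{1}$$
where the set is nonempty. Hence $\omega>0$ exactly when $F(s_k)\subseteq F(s_l)$. In that case the new row $s'=s_k-\omega s_l$ vanishes on $F(s_k)$. It also vanishes at a vertex attaining (1), which is not in $F(s_k)$. Finally, $s_k=s'+\omega s_l$ is implied by the new formulation. □

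PROOF OF PROPOSITION 1. The dimension of a contact face lies between $-1$ and $n$ and increases with each step on its row. This gives (i).

Scale $s_k$ and $s_l$ to coprime integers, and let $v=u/d$ attain (1). The new row $s'$ is a positive multiple of the integer row $d\,s_l(v)\,s_k-d\,s_k(v)\,s_l$. Since $|d\,s(v)|\le(n+1)\Delta H(s)$ for $s=s_k,s_l$, we obtain
$$H(s')\le K\,H(s_k)\,H(s_l).\tag{2}$$
Thus a step at most squares the product of $K$ and the largest height, which gives (ii).

For (iii), after the right hand side steps all contact faces are nonempty and all heights are at most $H_1:=KH_0$. By (2), the first tilt of a row multiplies the largest height by at most $KH_1$. There are at most $m$ such tilts. Any later tilt of that row gives a contact face of dimension at least $2\ge n-1$. The row is then zero or defines a facet of $R$, and facets have height at most $n!\Delta^n\le6\Delta^3$ by Cramer's rule. All heights are therefore at most $\max\{H_1,6\Delta^3\}(KH_1)^m$. □

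PROOF OF PROPOSITION 2. By Proposition 1 there is an optimal formulation $Q\subseteq P$ with rows $t_1,\dots,t_{m'}$, $m'\le m$. Each $t_k$ vanishes at a vertex of $R$. By the theorems of Farkas and Carathéodory,
$$t_k=\sum_i\lambda_{ki}f_{ki}$$
for at most $n$ facet rows $f_{ki}$ and weights $\lambda_{ki}>0$. The distinct facet rows that occur imply $Q$, and they form an optimal formulation by Lemma 1. This proves (i).

For (ii), let $x^0$ be the barycentre of $n+1$ affinely independent vertices of $R$. Scale all $t_k$ and $f_{ki}$ to have value 1 at $x^0$, so that $\sum_i\lambda_{ki}=1$. Round each $\lambda_{ki}$ up to a multiple of $2^{-b}$, and let $P'$ consist of the resulting rows. The contact faces $\bigcap_iF(f_{ki})$ are unchanged, so $P'$ is optimal.

Let $D$ be the diameter of $P$, and let $\Phi\ge1$ be the maximum of all $|f_{ki}|$ over the points within distance 1 of $P$. Take the least $b$ for which $\eta:=n2^{-b}\Phi$ satisfies $\eta(D+1)<\varepsilon$. By Cramer's rule, $b$ and the encoding lengths of the $f_{ki}$ are polynomial in the stated parameters.

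Suppose $P'$ has a point farther than $\varepsilon$ from $P$. Since $x^0\in P'\cap P$, it also has a point $x$ at distance exactly $\varepsilon$. Then $t_k(x)\ge-\eta$ for all $k$, so $(x+\eta x^0)/(1+\eta)\in Q\subseteq P$. This point is within $\eta(D+1)<\varepsilon$ of $x$, a contradiction.

An integer point outside $P$ violates an integer row by at least 1, so its distance from $P$ is at least $1/(nH_0)$. This gives the last assertion. □

PROOF OF LEMMA 2. The function $t\mapsto t(t+1)/2-c_it$ increases by $t+1-c_i$ from $t$ to $t+1$. Summing these increments gives, for $x\in\mathbb Z^3$,
$$s_c(x,q(x))=\sum_{i=1}^3\psi\big(\mathrm{dist}(c_i,[x_i,x_i+1])\big),\qquad\psi(d):=\sum_{j\ge0}(d-j)^+.\tag{3}$$
Here $\psi(d)\ge d$, with equality for $0\le d\le1$. For $c\in\Omega$, the face $F(s_c)$ is therefore the convex hull of the points $(x,q(x))$ with $x\in Z(c)$. The row $s_{c'}$ vanishes at all of them exactly when $c'\in C(c)$. This proves (i).

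For $c\in\Omega\cap\mathbb Z^3$, the set $Z(c)$ is the vertex set of $c-[0,1]^3$, so $F(s_c)$ is a facet. These cubes cover the range of $x$. Over $c-[0,1]^3$, the inequalities $s_c\ge0$ and $z\le U$ define the convex hull of the points $(x,q(x))$ and $(x,U)$, $x\in Z(c)$, which lies in $R$. The listed rows therefore describe $R$. Each bound is tight on a three-dimensional subset of $R$, so (ii) follows.

For (iii), note that $\mu$ is affine on $C(c)$. If $c$ is a convex combination of points of $\Gamma\cap C(c)$, then $s_c$ is the same combination of their rows.

Conversely, suppose $s_c$ is valid for $P'$. By Farkas' lemma, $s_c=\lambda_0+\sum_j\lambda_jt_j$, with rows $t_j$ of $P'$, $\lambda_0\ge0$ and $\lambda_j>0$. For every $x\in Z(c)$, evaluation at $(x,q(x))$ gives $\lambda_0=0$ and $t_j(x,q(x))=0$. As $c$ is interior to $\Omega$, the six lattice neighbours $x'$ of $x$ satisfy the bounds.

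The coefficient of $z$ in $t_j$ is nonnegative because $(x,U)\in R$. If it were zero, $t_j$ would vanish at $x$ and be nonnegative at all six neighbours, forcing $t_j=0$. We can thus scale $t_j$ to have coefficient 1 on $z$, and we write $-c^j$ for its other three coefficients. Validity at the six points $(x',q(x'))$ says that $c^j\in x+[0,1]^3$. Together with $t_j(x,q(x))=0$, this gives $t_j=s_{c^j}$. Since $x\in Z(c)$ was arbitrary, $c^j\in C(c)$. Comparing coefficients gives $\sum_j\lambda_j=1$ and $c=\sum_j\lambda_jc^j$. □

PROOF OF LEMMA 3. (i) All rows are valid for $X$. Let $(x,z)$ be an integer point within the bounds with $z\le q(x)-1$. The cube $x+[0,1]^3$ meets $\Omega$. If one of its vertices is a filler $f$, then $s_f(x,z)\le-1$ by (3). Otherwise the cube lies in $\Omega$, because all integer points on the boundary of $\Omega$ are fillers. All its vertices then lie in cells of gates, and (N4) and (3) give a gate with $s_{c_g}(x,z)<0$.

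(ii) The bounds and filler rows are valid for $P'$ and define facets of $R\subseteq P'$. They therefore define facets of $P'$ and occur among its rows. With $\Gamma$ as in Lemma 2, at most $G+r$ points of $\Gamma$ lie in $\bigcup_gC_g$.

The sets $D_g:=C_g\setminus B_g$ partition $\bigcup_gC_g$. Lemma 2(iii) gives $c_g\in\mathrm{conv}(\Gamma\cap C_g)$, so by (N1) each $D_g$ contains a point of $\Gamma$. At most $r$ of these sets contain more than one. Hence there is a class in which each $D_g$ contains exactly one point $\gamma_g$ of $\Gamma$.

We prove $\gamma_g=p_g$ in this class by induction on $g$. By the induction hypothesis and the disjointness of the classes, $\Gamma\cap C_g$ consists of $\gamma_g$ and the inputs $p_h$ of $g$. Thus $c_g$ is a convex combination of $\gamma_g$ and the inputs. By (N2) it is also a convex combination of $p_g$ and the inputs. The weights of $\gamma_g$ and $p_g$ are positive by (N1). Equating the two expressions gives
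$$\gamma_g=\lambda_0p_g+\sum_h\lambda_hp_h,\qquad\lambda_0+\sum_h\lambda_h=1,\qquad\lambda_0>0.$$

For an input $p_h$, take an affine function $\varphi$ that is nonnegative on $C_g$ and vanishes there exactly on the face given by (N3). Then $0\le\varphi(\gamma_g)=\lambda_h\varphi(p_h)$, so $\lambda_h\ge0$. The combination is therefore convex.

If some $\lambda_h>0$, the face $C(\gamma_g)$ of $C_g$ contains $p_h$. Lemma 2(i) then gives $F(s_{\gamma_g})\subseteq F(s_{p_h})$. These are different rows of $P'$, since $\gamma_g\in D_g$ and $p_h\in B_g$. This contradicts optimality, so $\gamma_g=p_g$.

(iii) For $r=0$ we have identified all $m$ rows of $P'$, so $P'=P^*$. By Lemma 1 and Proposition 1, every run ends in such a $P'$. □

PROOF OF LEMMA 4. We first check the four types of gates. Suppose that all values lie in $(-6,6)$, that each cell meets the earlier cells exactly in its input edges, and that these are output edges of earlier gates. Then the output edges are distinct, and the inputs of a gate are exactly the targets on its input edges.

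Condition (N1) is immediate from the table. For (N3), use the output edge of a wire or bend, and the two squares containing the output edge of an adder. Opposite edges of a square have opposite directions, so
$$e(\kappa w')+\kappa e'(w')=e(0)+\kappa e'(0),$$
$$e(w'+w'')+e'(w')+e''(w'')=e(0)+e'(0)+e''(0).$$
This gives (N2) for wires and adders, and it is trivial for sources.

For a bend, use the two edges as axes, with the shared corner as origin. The centre is $(\frac14,\frac14)$. It lies on the segment from $(a,0)$ to $(0,b)$, where $a,b>0$, exactly when $a+b=4ab$. Here $a=\frac12\pm\frac{w'}{12}$ and $b=\frac12\pm\frac w{12}$, with the upper signs at an even corner. The condition becomes $ww'\pm3(w+w')=0$, which is the formula in the table.

In all four types the centre lies in $\frac1{12}\mathbb Z^3$ and is within $\ell_1$-distance $2/3$ of the output edge.

We now place the gates. Start with sources of value 0 on the edges $E(0,2i)$. After $t$ instructions, register $i$ will be stored on $E(4t,2i)$. Suppose the next instruction changes register $i$. First carry each other register $i'$ to $E(4t+4,2i')$ by four wires with $\kappa=1$. Then use coordinates relative to the even vertex $(4t,2i,0)$, and proceed as follows. Wires have $\kappa=1$ unless stated otherwise.

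(a) For $w_i\leftarrow0$ or $w_i\leftarrow1$, place a source on $E(2,0)$.

(b) For $w_i\leftarrow\kappa w_i$, place a wire with factor $\kappa$ from $E(0,0)$ to $E(1,0)$, and a wire from there to $E(2,0)$.

(c) For $w_i\leftarrow w_i+w_{i\pm1}$, place a wire from $E(1,\pm2)$ to $E(1,\pm1)$. Next place an adder with input edges $E(0,0)$ and $E(1,\pm1)$ and output edge $E(1,0)$, and a wire from there to $E(2,0)$.

(d) For $w_i\leftarrow J(w_i)$, place the following chain, starting from $E(0,0)$. The last column gives the reciprocal of the output value, where $u=1/w_i$.

| Type | Cell | Output edge | Reciprocal |
|---|---|---|---|
| odd bend | $[0,1]\times\{0\}\times[0,1]$ | $[0,1]\times\{0\}\times\{1\}$ | $\frac13-u$ |
| even bend | $[0,1]\times[0,1]\times\{1\}$ | $\{1\}\times[0,1]\times\{1\}$ | $u-\frac23$ |
| wire | $[1,2]\times[0,1]\times\{1\}$ | $\{2\}\times[0,1]\times\{1\}$ | $u-\frac23$ |
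| odd bend | $\{2\}\times[0,1]\times[0,1]$ | $E(2,0)$ | $1-u$ |

The final value is $1/(1-u)=J(w_i)$. Safety gives $|u|\ge2$, so all four values lie in $[-1,1]$. If $w_i=0$, they are all zero.

In every case, finish with two wires from $E(2,0)$ to $E(4,0)$.

The cells of earlier instructions have relative first coordinate at most 0, with equality only on the register edges. The other registers are carried in planes with nonzero even relative second coordinate. The listed coordinates therefore show that each new cell meets the earlier ones exactly in its input edges.

In absolute coordinates, every $E(a,b)$ with $a,b$ even, $0\le a\le4T$ and $2\le b\le2\nu$ is an output edge. This gives (N4′). Properties (i)–(iii) follow from the construction. □

PROOF OF LEMMA 5. For $w$ near zero,
$$-w=J\Big(\tfrac12J\big(2J(w)\big)\Big),\qquad w^2=J\Big(\tfrac12\big(J(w)+J(-w)\big)\Big).$$
The first identity follows from $1/J(w)=1-1/w$. The second follows from $J(w)+J(-w)=2J(w^2)$ and $J(J(w))=w$.

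Adjacent registers are exchanged by
$$(a,b)\to(a+b,b)\to(a+b,-b)\to(a+b,a)\to(a+b,-a)\to(b,-a)\to(b,a).$$
A register is copied by setting its neighbour to zero and adding. Products are obtained from $ab=((a+b)^2-(a-b)^2)/4$.

Each operation is thus a fixed sequence of instructions on a block of consecutive registers of constant size. Every intermediate value is a function of the arguments that is continuous at zero and vanishes there. For a small enough constant $\sigma=2^{-j}$, all these sequences are safe on arguments of absolute value at most $2\sigma$. Bringing the operands together, and moving them and the result back, takes $O(\nu)$ adjacent exchanges. Spare registers are reset to zero after use. □

PROOF OF THEOREM 1. Consider the routine that loads 1 into the first register, halves it until it equals $\sigma=2^{-j}$, and squares it $N$ times. By Lemma 5 it is safe, with $\nu=O(1)$ and $T=\Theta(N)$.

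Take $r+1$ copies of its network, translated by consecutive multiples of $(0,2\nu,0)$. Their cells are disjoint and (N4′) is preserved, so together they form a network. Let $P$ be its formulation. There are $\Theta((r+1)N)$ gates, and $\Omega$ has $O((r+1)N)$ integer points, so $m=\Theta((r+1)N)$.

For $c\in\Omega\cap\frac1{12}\mathbb Z^3$, the row $12s_c$ has integer entries of magnitude $O(m^2)$. The bounds also have height $O(m^2)$. Part (i) now follows from Lemmas 2(ii) and 3(i).

By Lemma 3(ii), $P'$ contains the rows of all targets of one copy. One of these targets lies on a vertical edge and has value $2^{-L}$, where $L=j2^N$. Its third coordinate is
$$\frac12+\frac{2^{-L}}{12}=\frac{6\cdot2^L+1}{12\cdot2^L}.$$
The numerator is odd. When the row is scaled to integers, its coefficient of $z$ is therefore a positive multiple of $2^L\ge2^{2^N}$. □

PROOF OF COROLLARY 1. Take the program just constructed, with $r=0$. Write $x_i$ as $\alpha_i-1$ plus a sum of $\beta_i-\alpha_i+1$ binary variables, and $z$ as $-1$ plus a sum of $U+1$ binary variables. This defines an affine map $(x,z)=\pi(y)$ on four blocks with $O(N^2)$ variables in all. Replace the seven bounds by $0\le y_j\le1$, and each other row $s$ by $s\circ\pi$. The heights remain $O(N^2)$. The feasible 0-1 points map onto $X$, so $s\circ\pi$ is valid for them exactly when $s$ is valid for $R$.

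Let $\bar x$ be a vertex of the cell of a gate. The point $\zeta=(\bar x,q(\bar x)+1)$ is interior to $R$, and its 0-1 preimages have at least two zeros and two ones in each block. Permuting entries within blocks shows that an equation satisfied by all feasible points factors through $\pi$, and is therefore trivial. So the new hull is full-dimensional. The preimages of $\zeta$ also show that the contact face of a 0-1 bound is not contained in that of another bound, or in that of a nonzero valid row $s\circ\pi$.

Each initial row $s_c$ vanishes at a point $(x,q(x))$ with $x$ integer and $\alpha_i\le x_i\le\beta_i-1$. It continues to do so during a run, because contact faces only grow. None of the seven bounds is tight at this point, and no 0-1 bound is tight at all its preimages.

The seven bounds define distinct facets, so it follows that no step in either program involves a bound. Steps among the other rows correspond under $s\mapsto s\circ\pi$. By Lemma 3(iii), every run on the 0-1 program ends with the rows $s_{p_g}\circ\pi$. These contain the coefficients of $x_3$ and $z$ found above. □

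PROOF OF THEOREM 2. For fixed $n$, the vertices of the integer hull of a rational polytope can be listed in polynomial time ([13], see also [14, Theorem 5]). By (1) and Proposition 1(i), the standard run then takes polynomially many arithmetic operations and comparisons. So does solving the final LP by enumerating sets of $n$ rows.

For $n\le3$, Proposition 1(iii) keeps all numbers of polynomial size, provided rows are reduced to coprime integers. This proves (i). In general, store numerators and denominators as straight-line programs and use the oracle for comparisons. This proves (ii).

We prove (iii) in three parts.

*The routine.* Extend the given program so that it computes integers $a_0=1,a_1,\dots,a_L=2A-1$. Then $a_L\ne0$, and $a_L>0$ exactly when $A>0$. Put $\theta_t:=\sigma^{2^t}$. After stage $t$ our routine holds $\theta_ta_0,\dots,\theta_ta_t$, all of absolute value at most $\sigma$.

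The next stage first computes $\theta_t^2a_{t+1}$, either as $(\theta_ta_i)(\theta_ta_k)$ or as $\theta_t(\theta_ta_i)\pm\theta_t(\theta_ta_k)$. It then multiplies the old registers by a copy of $\theta_t=\theta_ta_0$. The new values are at most $2\sigma^2\le\sigma$ in absolute value. By Lemma 5 the routine is safe and has polynomial length $T$. We let it end with $w=\theta_La_L$ in the first register.

*The instance.* Apply Lemma 4. From now on, write centres and the variable $x$ in coordinates relative to $(4T,2,0)$. The right hand side of (3) is unchanged by this translation. The target on $E(0,0)$ is $(0,0,\tau)$, where $\tau=\frac12+\frac w{12}$.

Append two gates with
$$C_{G+1}=[0,1]\times\{0\}\times[0,1],\qquad c_{G+1}=(\tfrac12,0,\tfrac34),$$
$$C_{G+2}=[1,2]\times\{0\}\times[0,1],\qquad c_{G+2}=(\tfrac32,0,\tfrac34).$$
Let $p_{G+1}$ be the point where the ray from $(0,0,\tau)$ through $c_{G+1}$ leaves $C_{G+1}$.

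(a) If $A>0$, then $\tau>\frac12$ and $p_{G+1}=(1,0,\frac32-\tau)$. This point is the only input of gate $G+2$, and we set $p_{G+2}:=(2,0,\tau)$.

(b) If $A\le0$, then $\tau<\frac12$ and $p_{G+1}$ lies in the relative interior of the top edge of $C_{G+1}$. Gate $G+2$ has no input, and we set $p_{G+2}:=c_{G+2}$.

In both cases $B_{G+1}=E(0,0)$ and $B_{G+2}=E(1,0)$, and (N1)–(N3) hold. Condition (N4′) holds because $E(2,0)$ is at distance $\frac12$ from $c_{G+2}$. We therefore have a network. Its formulation $P$ does not depend on the targets, so it can be built in polynomial time.

The objective is to minimize $s_{\hat c}$, where $\hat c=(\frac52,0,\frac12)$. The integer optimum is 0.

*The LP values.* Consider the four points $(x,q(x))$ with $x_1\in\{1,2\}$, $x_2\in\{-1,0\}$ and $x_3=0$. Give weight $\frac16$ to each point with $x_1=1$, and weight $\frac13$ to each with $x_1=2$. Let $\xi$ be their weighted average, with the $z$-coordinate lowered by $\frac13$. By (3),
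$$s_c(\xi)\ge\tfrac13(c_1-2)^++\tfrac23(2-c_1)^++\tfrac12|c_2|+\mathrm{dist}(c_3,[0,1])-\tfrac13,\tag{4}$$
with equality for $c\in[1,3]\times\{0\}\times[0,1]$.

The right hand side is nonnegative when $c_1\le\frac32$, which covers the centres of all gates. It is also nonnegative at every integer point except $(2,0,0)$ and $(2,0,1)$, and these two are not fillers. As $\xi$ satisfies the bounds, $\xi\in P$. Moreover, $s_{\hat c}(\xi)=-\frac16$.

The points $(3,0,0)$ and $(3,0,1)$ are fillers, and
$$\hat c=\tfrac13c_{G+2}+\tfrac5{12}(3,0,0)+\tfrac14(3,0,1).$$
Thus $s_{\hat c}$ differs by a constant from the same combination of three rows of $P$. All three rows vanish at $\xi$ by the equality case of (4). Hence $\xi$ minimizes $s_{\hat c}$ over $P$, and the integrality gap is $\frac16$.

By Lemma 3(iii), every run ends in $P^*$. In case (a), $\hat c$ lies in the triangle with vertices $(2,0,\tau)$, $(3,0,0)$ and $(3,0,1)$, all of which belong to $C(\hat c)$. By Lemma 2(iii), $s_{\hat c}$ is valid for $P^*$, so the whole gap is closed. In case (b), all targets have first coordinate at most $\frac32$. By (4), $\xi\in P^*$, and the LP value remains $-\frac16$. □
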